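\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\ind}{\mathds{1}}
\newcommand{\defn}{\coloneqq}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\veps}{\varepsilon}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ptH}{\mathtt{H}}
\newcommand{\ptI}{\mathtt{I}}
\newcommand{\numpf}[2]{\overset{(\mathrm{#1})}{#2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

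\title{A Short Proof that Entropy Sum-Based Decoding is Efficient\\ for Diffusion Language Models under Random Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion language models save time by sampling several tokens at once, at the price of ignoring the dependence among them. Cai and Li (2026) studied the decoder that visits positions in a uniformly random order and closes an iteration once the accumulated entropy passes a threshold. Their main theorem gives KL error $\veps$ in $\widetilde O(H(X_0)/\veps)$ expected iterations, where $H(X_0)$ is the entropy of the data. We give a short, self-contained proof of this theorem with the same threshold and constants. The error of each iteration is bounded by the expected decrease of one potential, the logarithm of a sum of truncated token entropies, and the bounds telescope. The argument needs only the chain rule and one lemma, which is proved by transposing two entries of a permutation. As in the original proof, iterations are averaged over data sequences. We show that the bound is false if they are averaged over generated sequences, and give a substitute for that case.
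\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A masked diffusion language model (DLM) generates text by filling in a sequence whose positions all start out masked \citep{austin2021,sahoo2024,nie2025}. One call to the model returns the conditional marginal of every masked token, so several tokens can be drawn in the same iteration. These draws are independent, although the corresponding tokens of the data usually are not. The decoding strategy, which chooses the positions to fill together, therefore sets the balance between speed and accuracy.

\paragraph{Entropy-based decoding.}
\citet{benhamu2025} proposed to give each iteration an entropy budget. \citet{cai2026} analyzed a version of this rule that visits positions in a uniformly random order. Their main theorem states that, for sequences of length $L$, a budget of order $\veps/\log L$ gives Kullback--Leibler (KL) error at most $\veps$ in $O\big((H(X_0)/\veps+1)\log L\big)$ expected iterations.

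The difficulty is that the size of an iteration depends both on the order and on the values revealed so far. \citet{cai2026} handle it by following one token through the whole run. They delete the token, run an auxiliary decoder without it, and reinsert it at every possible place. The resulting terms are matched across iterations by dyadic size envelopes and then summed with a stopping-time argument. This leads us to ask:
\begin{center}
\textit{Can the guarantee be proved by looking at one iteration at a time?}
\end{center}

\subsection{Our contributions}

We show that it can. For the entropy threshold $\eta$, consider the potential
\[
\Phi=\eta+\sum_{i\text{ masked}}\min\{\text{current entropy of token }i,\ \eta\}.
\]
The proof rests on two observations about a single iteration.
\begin{itemize}
\item Whatever has been scanned so far, a given unscanned position joins the iteration with probability at most $4\eta/\Phi$.
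\item The error of the iteration is a sum of mutual information terms over pairs of its tokens. By exchanging the roles of the two tokens in each pair, we can charge this error to the information that the iteration reveals about low-entropy tokens, and that information lowers $\Phi$.
\end{itemize}
Together they bound the expected error of an iteration by $4\eta$ times the expected decrease of $\ln\Phi$. Since $\Phi$ starts at no more than $(L+1)\eta$ and ends at $\eta$, the total error is at most $4\eta\ln(L+1)$. This gives Theorem~1 of \citet{cai2026}, with no auxiliary decoder, size envelopes, or matching between iterations.

Two short propositions, neither of which is used in the proof, delimit the theorem. The logarithm in the error bound cannot be removed. Also, the expected number of iterations must be taken over data sequences, as it is in the original proof.

\subsection{Other related work}

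\paragraph{Theory for adaptive decoding.}
The closest work is \citet{cai2026}, which contains the only earlier argument for the theorem that we know of. We keep its first and last steps: the expression for the KL error along the trajectory, and the deduction of the iteration bound from the error bound. Truncating entropies at $\eta$, and bounding their sum over an iteration by the stopping rule, are also ideas from that paper. The error expression goes back to \citet{benhamu2025}; see also \citet[Proposition~5]{wen2026}. \citet{wen2026} use it to prove lower bounds for deterministic adaptive rules, and their Remark~4 points out that iteration counts averaged over the data and over the output can differ. We reprove everything that we use.

\paragraph{Random orders and entropy decrease.}
Paying for pairwise dependence with the entropy lost when a random coordinate is revealed is the idea of the pinning lemma \citep{montanari2008,raghavendra2012}, which \citet{anari2024} applied to parallel sampling. Related information-theoretic analyses cover random-order decoding with set sizes that do not depend on the generated values \citep{li2025,chen2025,lavenant2025,zhao2026}. Our proof is a pinning argument in which the price of information is inversely proportional to the current potential. What is new is Lemma~\ref{lem:inclusion} and its use in Steps~2--4 of Section~\ref{sec:proof}.

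\subsection{Notation}

We write $[L]=\{1,\dots,L\}$, $u\wedge v=\min\{u,v\}$, and $x^A=(x^i)_{i\in A}$. For an ordering $\sigma$ of a set, $j\prec i$ means that $j$ comes strictly before $i$. We put $\sigma_{<k}=\{\sigma_1,\dots,\sigma_{k-1}\}$ and $\sigma_{\le k}=\sigma_{<k}\cup\{\sigma_k\}$. Entropy $H$, mutual information and KL divergence are measured in nats. Theorem~\ref{thm:main} is unaffected by a change of unit.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Data and mask predictor.}
The data sequence $X_0$ has law $p$ on $\bX^L$, where $\bX$ is a finite vocabulary. Given values $x^{\cW}$ on a set $\cW\subseteq[L]$, a mask predictor returns a distribution on $\bX$ for each $i\notin\cW$. It is \emph{optimal} if this distribution is
\[
p^i(\cdot\mid x^{\cW})\defn\bP\{X_0^i=\cdot\mid X_0^{\cW}=x^{\cW}\}.
\]
On contexts of probability zero, $p^i(\cdot\mid x^{\cW})$ may be any fixed distribution.

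\paragraph{Unmasking process.}
Decoding starts with the revealed set $\cW_0=\varnothing$. Iteration $t$ selects a nonempty set $\cD_t$ of masked positions, fills them by independent draws from the predictor given the values on $\cW_{t-1}$, and sets $\cW_t=\cW_{t-1}\cup\cD_t$. The process stops at the first $T$ with $\cW_T=[L]$, so $T\le L$. For $t>T$ we set $\cD_t=\varnothing$ and $\cW_t=[L]$.

\section{Main results}
\label{sec:results}

\subsection{Entropy sum-based decoding strategy}

Algorithm~\ref{alg:sum} restates the decoder of \citet{cai2026}. An iteration scans the masked positions in the order $\Pi$, up to and including the first one that takes the running entropy sum above $\eta$. Thus a position is selected exactly when the masked positions ahead of it have total entropy at most $\eta$.

\begin{algorithm}[ht]
\caption{Entropy sum-based decoding \citep{cai2026}}\label{alg:sum}
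\begin{algorithmic}[1]
\State \textbf{Input:} predictor $(p^i)_{i\in[L]}$ and threshold $\eta>0$
\State Let $\Pi$ be a uniformly random ordering of $[L]$; set $\cW_0\gets\varnothing$ and $t\gets0$
\While{$\cW_t\ne[L]$}
\State $t\gets t+1$ and $\cM\gets[L]\setminus\cW_{t-1}$
\State $h_i\gets H\big(p^i(\cdot\mid Y^{\cW_{t-1}})\big)$ for $i\in\cM$
\State $\cD_t\gets\big\{i\in\cM:\sum_{j\in\cM,\,j\prec i}h_j\le\eta\big\}$
\State Draw $Y^i\sim p^i(\cdot\mid Y^{\cW_{t-1}})$ independently for $i\in\cD_t$
\State $\cW_t\gets\cW_{t-1}\cup\cD_t$
\EndWhile
\State \textbf{Output:} $Y$
\end{algorithmic}
\end{algorithm}

Let $q_\pi$ be the law of $Y$ given $\Pi=\pi$. The sampling error is
\[
K\defn\bE_\Pi\big[\KL(p\,\|\,q_\Pi)\big].
\]
For any $x\in\bX^L$ and ordering $\pi$, we can run the algorithm \emph{along $x$} by replacing each draw $Y^i$ with $x^i$. This defines sets $\cD_t(x,\pi)$ and $\cW_t(x,\pi)$ and an iteration count $T(x,\pi)$. It is the only trajectory on which the algorithm with ordering $\pi$ can output $x$.

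\subsection{Theoretical guarantee}

The following theorem is proved in Section~\ref{sec:analysis}. Its last assertion is Theorem~1 of \citet{cai2026}.

\begin{theorem}\label{thm:main}
Suppose the mask predictor is optimal, and let $X_0\sim p$ be independent of $\Pi$. For every $\eta>0$, Algorithm~\ref{alg:sum} satisfies
\begin{align}
K&\le4\eta\ln\bigg(1+\sum_{i=1}^L\frac{H(X_0^i)\wedge\eta}{\eta}\bigg)\le4\eta\ln(L+1),\label{eq:main-kl}\\
\bE[T(X_0,\Pi)]&\le\frac{H(X_0)+K}{\eta}+1.\label{eq:main-T}
\end{align}
In particular, for any $\veps>0$, the threshold $\eta=\veps/\big(4(\log_2L+1)\big)$ gives
\begin{equation}\label{eq:main-eps}
K\le\veps\qquad\text{and}\qquad\bE[T(X_0,\Pi)]\le4\bigg(\frac{H(X_0)}{\veps}+1\bigg)(\log_2L+1)+1.
\end{equation}
\end{theorem}

The logarithm in \eqref{eq:main-kl} is not an artifact of the potential. Appendix~\ref{sec:proof-sharp} shows this with duplicated tokens, the type of example that \citet{cai2026} use for sorted orderings.

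\begin{proposition}\label{prop:sharp}
For every even $L$ and $0<\eta\le\ln2$, there is a distribution on $\{0,1\}^L$ for which Algorithm~\ref{alg:sum} with the optimal predictor has $K\ge(\eta/4)\ln(L/4)$.
\end{proposition}

\subsection{Effect of the averaging distribution}

The statement in \citet{cai2026} writes $\bE[T]$ without naming the distribution. The quantity bounded in its proof (Lemma~3 and Step~5 there) is $\bE[T(X_0,\Pi)]$, as in Theorem~\ref{thm:main}. An actual run of the decoder takes $T(Y,\Pi)$ iterations. The next proposition, proved in Appendix~\ref{sec:proof-runtime}, compares the two.

\begin{proposition}\label{prop:runtime}
Suppose the mask predictor is optimal.
\begin{enumerate}
\item[(a)] For every $m>0$, we have $\bE[T(Y,\Pi)\wedge m]\le2\,\bE[T(X_0,\Pi)]+2mK$.
\item[(b)] For every $L\ge2$ and $0<\eta<\ln2$, there is a distribution with full support on $\{0,1\}^L$ such that $H(X_0)\le\eta$ and $\bE[T(Y,\Pi)]\ge\eta^2(L-1)/8$.
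\end{enumerate}
\end{proposition}

Fix $\veps\in(0,1]$, choose $\eta$ as in Theorem~\ref{thm:main}, and let $B$ be the iteration bound in \eqref{eq:main-eps}.
\begin{itemize}
\item \textit{The data average cannot be replaced by the output average.} In part~(b), $B=O(\log L)$ while $\bE[T(Y,\Pi)]=\Omega(L/\log^2L)$. The example has full support, so no convention about zero-probability contexts changes this.
\item \textit{Actual runs are still short with high probability.} By part~(a) with $m=B/\delta$ and Markov's inequality, a run takes fewer than $B/\delta$ iterations with probability at least $1-2\delta-2\veps$, for any $\delta>0$.
\end{itemize}

\section{Analysis}
\label{sec:analysis}

Throughout this section $X=X_0$, and $\cD_t$, $\cW_t$ and $T$ refer to the run along $X$ with the independent ordering $\Pi$.

\subsection{Preliminary facts}

\paragraph{Conditioning on the past.}
Let $\cF_t$ be the list of the positions in $\cW_t$, in the order $\Pi$, together with their values in $X$. The first $t$ iterations depend on nothing beyond this list. Each possible value of $\cF_t$ therefore corresponds to an event of the form
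\[
\{\Pi_1=i_1,\dots,\Pi_m=i_m\}\cap\{X^{i_1}=x^{i_1},\dots,X^{i_m}=x^{i_m}\}.
\]
As $\Pi$ and $X$ are independent, we obtain the following.
\begin{itemize}
\item[$(\ast)$] Given $\cF_{t-1}$, the ordering $\sigma$ of the masked positions is uniform and independent of $X$, and $X$ has law $p$ conditioned on the revealed values. The set $\cD_t$ is a function of $\cF_{t-1}$ and $\sigma$.
\end{itemize}

\paragraph{Information quantities and the potential.}
For fixed sets $A,B,C\subseteq[L]$, which may overlap, let $\ptH_t(A)$ and $\ptI_t(A;B\mid C)$ denote $H(X^A)$ and $I(X^A;X^B\mid X^C)$ computed under the law of $X$ given the realized $\cF_{t-1}$. We write $i$ for $\{i\}$. When the arguments depend on $\sigma$, these set functions are simply evaluated at the random sets. The potential at the start of iteration $t$ is
\begin{equation}\label{eq:potential}
\Phi_t\defn\eta+\sum_{i=1}^L\big(\ptH_t(i)\wedge\eta\big).
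\end{equation}
Revealed positions have $\ptH_t(i)=0$. In particular, $\Phi_{L+1}=\eta$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\paragraph{Step 1: Split the KL error over iterations.}
For $p(x)>0$, the run along $x$ with ordering $\pi$ gives
\[
q_\pi(x)=\prod_{t=1}^L\prod_{i\in\cD_t}p^i(x^i\mid x^{\cW_{t-1}})
\qquad\text{and}\qquad
p(x)=\prod_{t=1}^Lp(x^{\cD_t}\mid x^{\cW_{t-1}}).
\]
Take negative logarithms at $(X,\Pi)$ and average, conditioning the $t$-th term on $\cF_{t-1}$ and $\sigma$. By $(\ast)$,
\begin{equation}\label{eq:cross}
H(X)+K=\bE\sum_{t=1}^L\sum_{i\in\cD_t}\ptH_t(i)
\qquad\text{and}\qquad
H(X)=\bE\sum_{t=1}^L\ptH_t(\cD_t).
\end{equation}
Subtracting, we get
\begin{equation}\label{eq:cost}
K=\sum_{t=1}^L\bE[C_t],\qquad\text{where}\quad C_t\defn\sum_{i\in\cD_t}\ptH_t(i)-\ptH_t(\cD_t).
\end{equation}

\paragraph{Step 2: Split the error of one iteration over pairs.}
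Fix $t$ and a value of $\cF_{t-1}$, and write $\bE_t$ for the corresponding conditional expectation. Let $\cM$ be the set of masked positions, let $n=|\cM|$, and let
\[
\cL\defn\{a\in\cM:\ptH_t(a)\le\eta\}
\]
be the set of low-entropy positions. Write $\cD_t=\{\sigma_1,\dots,\sigma_d\}$. The stopping rule has two consequences: the event $\{k\le d\}$ is determined by $\sigma_{<k}$, and $\sigma_k\in\cL$ whenever $k<d$. Applying the chain rule twice and then using the second consequence gives
\begin{align}
C_t&=\sum_{l\le d}\ptI_t(\sigma_{<l};\sigma_l)=\sum_{k<l\le d}\ptI_t(\sigma_k;\sigma_l\mid\sigma_{<k})\notag\\
&=\sum_{k=1}^n\ind\{k\le d,\ \sigma_k\in\cL\}\sum_{b\in\cM\setminus\sigma_{\le k}}\ind\{b\in\cD_t\}\,\ptI_t(\sigma_k;b\mid\sigma_{<k}).\label{eq:pairs}
\end{align}

\paragraph{Step 3: Average over the order and exchange the pair.}
In the $k$-th term of \eqref{eq:pairs}, everything except $\ind\{b\in\cD_t\}$ is determined by $\sigma_1,\dots,\sigma_k$. That indicator is controlled by the following lemma, proved in Appendix~\ref{sec:proof-inclusion}.

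\begin{lemma}\label{lem:inclusion}
Let $\eta>0$, let $(h_i)_{i\in\cM}$ be nonnegative numbers indexed by a finite set, and let $\sigma$ be a uniformly random ordering of $\cM$. Put
\[
\cD=\Big\{i\in\cM:\sum_{j\prec i}h_j\le\eta\Big\}\qquad\text{and}\qquad\Phi=\eta+\sum_{i\in\cM}(h_i\wedge\eta).
\]
Then for every $k$, every value of $(\sigma_1,\dots,\sigma_k)$ and every $b\in\cM\setminus\sigma_{\le k}$,
\[
\bP\{b\in\cD\mid\sigma_1,\dots,\sigma_k\}\le4\eta/\Phi.
\]
\end{lemma}

Taking $h_i=\ptH_t(i)$, so that $\cD=\cD_t$ and $\Phi=\Phi_t$, we obtain
\begin{align}
\frac{\Phi_t}{4\eta}\,\bE_t[C_t]
&\numpf{i}{\le}\bE_t\sum_{k=1}^n\ind\{k\le d\}\,\ind\{\sigma_k\in\cL\}\sum_{b\in\cM}\ptI_t(\sigma_k;b\mid\sigma_{<k})\notag\\
&\numpf{ii}{=}\bE_t\sum_{k=1}^n\frac{\ind\{k\le d\}}{n-k+1}\sum_{a\in\cL}\sum_{b\in\cM}\ptI_t(a;b\mid\sigma_{<k})\notag\\
&\numpf{iii}{=}\bE_t\sum_{k=1}^n\ind\{k\le d\}\sum_{a\in\cL}\ptI_t(a;\sigma_k\mid\sigma_{<k})
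\numpf{iv}{=}\bE_t\sum_{a\in\cL}\ptI_t(a;\cD_t).\label{eq:exchange}
\end{align}
Here (i) applies Lemma~\ref{lem:inclusion} to \eqref{eq:pairs} and adds the nonnegative terms with $b\in\sigma_{\le k}$. For (ii) and (iii), condition on $\sigma_{<k}$. This determines $\ind\{k\le d\}$, the position $\sigma_k$ is uniform among the $n-k+1$ remaining ones, and $\ptI_t(a;b\mid\sigma_{<k})$ vanishes if $a$ or $b$ lies in $\sigma_{<k}$. The position $\sigma_k$ plays the role of $a$ in (ii) and of $b$ in (iii). Finally, (iv) is the chain rule.

\paragraph{Step 4: Telescope the potential.}
By $(\ast)$, for every position $a$,
\[
\bE_t\big[\ptH_t(a)-\ptH_{t+1}(a)\mid\sigma\big]=\ptI_t(a;\cD_t).
\]
A position $a\in\cL$ contributes at least $\ptH_t(a)-\ptH_{t+1}(a)$ to $\Phi_t-\Phi_{t+1}$. Any other position contributes a nonnegative amount, because it is either already revealed or its term in $\Phi_t$ has the largest possible value $\eta$. Hence the right-hand side of \eqref{eq:exchange} is at most $\bE_t[\Phi_t-\Phi_{t+1}]$. Since $1-u\le-\ln u$ for all $u>0$,
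\begin{equation}\label{eq:one-step}
\bE_t[C_t]\le4\eta\,\bE_t\bigg[1-\frac{\Phi_{t+1}}{\Phi_t}\bigg]\le4\eta\,\bE_t\big[\ln\Phi_t-\ln\Phi_{t+1}\big].
\end{equation}
This also holds after termination, when all three expressions vanish. Summing over $t$ in \eqref{eq:cost} gives $K\le4\eta\ln(\Phi_1/\eta)$, which is \eqref{eq:main-kl}.

\paragraph{Step 5: Count the iterations.}
The stopping rule gives $\sum_{i\in\cD_t}\ptH_t(i)>\eta$ for every $t<T$. The first identity in \eqref{eq:cross} therefore yields $H(X)+K\ge\eta(\bE[T]-1)$, which is \eqref{eq:main-T}.

Now take $\eta=\veps/\big(4(\log_2L+1)\big)$. As $\ln(L+1)\le\log_2(2L)=\log_2L+1$, the bound \eqref{eq:main-kl} gives $K\le\veps$. Substituting this into \eqref{eq:main-T} proves \eqref{eq:main-eps}.\qed

\begin{remark}
Inequality \eqref{eq:one-step} takes the place of Lemmas~2, 4 and~5 of \citet{cai2026} and of their count of envelope doublings. It also avoids one step of that argument that we could not verify. In the proof of their Lemma~4, and in their notation, the inequality $D_s^{\mathsf{rel}}(q)\ge q$ is justified for $q\le D_s^{\smallsetminus i}$, but it is then applied to values of $q$ that may be nearly twice as large.
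\end{remark}

\section{Discussion}

The guarantee for entropy sum-based decoding follows from an inequality about a single iteration, and the factor $\log L$ is the range of $\ln\Phi$. The uniform order is needed only in Step~3, once for Lemma~\ref{lem:inclusion} and once for the exchange in \eqref{eq:exchange}.

This suggests two questions. The first is whether both uses survive, with larger constants, for random orders that mildly favor confident positions. The second concerns learned predictors. Their entropies need not obey the chain rule, so the potential in Step~4 would have to account for calibration error.

\appendix

\section{Proof of Lemma~\ref{lem:inclusion}}
\label{sec:proof-inclusion}

All probabilities are conditional on $\sigma_1,\dots,\sigma_k$. Let $\rho=\bP\{b\in\cD\}$, and let
\[
\cD'\defn\Big\{i\in\cM:\sum_{j\prec i,\ j\ne b}h_j\le\eta\Big\}
\]
be the set that would be selected if $b$ cost nothing. It is an initial segment of $\sigma$ that contains $\cD$. By the defining inequality for its last element, the members of $\cD'$ other than $b$ and that last element have total weight at most $\eta$. Hence $\sum_{i\in\cD'}(h_i\wedge\eta)\le3\eta$.

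We claim that $\bP\{i\in\cD'\}\ge\rho$ for every $i\in\cM$. If $i=b$ or $i\in\sigma_{\le k}$, then $b\in\cD$ implies $i\in\cD\subseteq\cD'$. Otherwise, transpose $i$ and $b$ in $\sigma$, which preserves the conditional law. Every predecessor of $i$ in the new order, other than $b$, was a predecessor of $b$ in the old order. So the transposition maps the event $\{b\in\cD\}$ into $\{i\in\cD'\}$, proving the claim. Therefore
\[
\rho\,\Phi\le\eta+\sum_{i\in\cM}(h_i\wedge\eta)\,\bP\{i\in\cD'\}=\eta+\bE\sum_{i\in\cD'}(h_i\wedge\eta)\le4\eta,
\]
as required.\qed

\section{Proof of Proposition~\ref{prop:sharp}}
\label{sec:proof-sharp}

Take $L/2$ independent bits, each of entropy $\eta$, and write each bit in two positions. In the run along $X_0$, let $r_t$ be the number of pairs that are fully masked at the start of iteration $t$. Their $2r_t$ positions have entropy $\eta$, and all other positions have entropy zero. If $r_t\ge1$, then $\cD_t$ contains exactly the first two of these $2r_t$ positions. By $(\ast)$, the two form a pair with probability $1/(2r_t-1)$. In that case $C_t=\eta$, and otherwise $C_t=0$.

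The count $r_t$ falls from $L/2$ to $0$ in steps of one or two, so it visits $\{2j-1,2j\}$ for every integer $1\le j\le L/4$. By \eqref{eq:cost},
\[
K=\bE\sum_{t:\,r_t\ge1}\frac{\eta}{2r_t-1}\ge\sum_{j=1}^{\lfloor L/4\rfloor}\frac{\eta}{4j}\ge\frac{\eta}{4}\ln\frac L4,
\]
which is the stated bound.\qed

\section{Proof of Proposition~\ref{prop:runtime}}
\label{sec:proof-runtime}

\paragraph{Part (a).}
Restricting to the support of $p$ and using $e^u\ge1+u$, we have
\[
\bE\big[e^{-T(Y,\Pi)/m}\big]\ge\bE\bigg[\exp\bigg(\ln\frac{q_\Pi(X_0)}{p(X_0)}-\frac{T(X_0,\Pi)}{m}\bigg)\bigg]\ge1-K-\frac{\bE[T(X_0,\Pi)]}{m}.
\]
The claim follows from $(u\wedge1)/2\le1-e^{-u}$ for $u\ge0$, applied with $u=T(Y,\Pi)/m$.

\paragraph{Part (b).}
Choose $\theta\in(0,1/2)$ so that a Bernoulli$(\theta)$ bit has entropy $3\eta/4$. This entropy is at most $2\sqrt\theta$, so $\theta\ge9\eta^2/64\ge\eta^2/8$. With probability $1-\delta$, let $X_0$ consist of $L$ copies of one such bit. With probability $\delta$, let it be uniform on $\{0,1\}^L$. As $\delta\to0$, both $H(X_0)$ and the common marginal entropy tend to $3\eta/4$. Fix $\delta>0$ so small that both lie in $(\eta/2,\eta)$.

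The first iteration then draws exactly two tokens. They are independent Bernoulli$(\theta')$ variables with $\theta'=(1-\delta)\theta+\delta/2\in[\theta,1/2]$, so they differ with probability $2\theta'(1-\theta')\ge\theta$. Only the uniform component is consistent with two different values. On that event, every later conditional marginal has entropy $\ln2>\eta$, so each later iteration reveals one token and $T(Y,\Pi)=L-1$. Hence $\bE[T(Y,\Pi)]\ge\theta(L-1)\ge\eta^2(L-1)/8$.\qed

\end{document}
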